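# Isotonic $L_1$ Regression with $k$ Tracks in Almost-Linear Time for Polynomially Bounded Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate a sequence of $n$ numbers by $k$ increasing sequences, charging each number its weighted distance to the nearest one. For $k=1$ this is isotonic median regression. For larger $k$ the objective is not convex. We show that, for every $k$, an exact optimum can be found deterministically in $n^{1+o(1)}$ time, provided that data and weights are integers of size $n^{O(1)}$. The algorithm alternates a dynamic program for a single sequence with a small minimum-cost flow problem. It also handles linear movement costs in place of monotonicity. This gives an almost-linear-time algorithm for reallocating $k$ facilities on a line, with polynomially bounded integer coordinates. That problem was previously solved by a large linear program.

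**Keywords and phrases** Isotonic regression, dynamic programming, minimum-cost flow, facility reallocation

## 1 Problem Statement: Weighted $L_1$ Regression with $k$ Tracks

The sequence $(0,10,1,11,2,12)$ is far from every increasing sequence, but two increasing sequences describe it perfectly. This suggests the following problem, in which "increasing" allows ties.

> Given numbers $a_1,\dots,a_n$, weights $w_i>0$, and $k\le n$, find increasing sequences $z^1,\dots,z^k$ of length $n$ that minimize
> $$\sum_{i=1}^n \min_{1\le j\le k} h_i(z^j_i),\qquad\text{where } h_i(x)=w_i|x-a_i|. \tag{1}$$

Equivalently, we want the nearest sequence, in the weighted $L_1$ norm, that has no strictly decreasing subsequence of length $k+1$. For decreasing data, this is the $k$-median problem on a line.

Rote [16] solves the case $k=1$ in $O(n\log n)$ time, by a dynamic program whose states are piecewise linear functions. With $k$ sequences, the states become nonconvex functions of $k$ variables. Does the problem really become harder? We show that the exponent of the running time stays the same.

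We treat a more general problem. A *track* is an arbitrary sequence $z=(z_1,\dots,z_n)$. *Transition* $i$ leads from *position* $i$ to position $i+1$ and has given rates $\beta_i^+,\beta_i^-\ge0$. The *movement cost* of a track is
$$m(z)=\sum_{i=1}^{n-1}m_i(z_i,z_{i+1}),\qquad m_i(x,y)=\beta_i^+(y-x)_++\beta_i^-(x-y)_+,$$
where $v_+=\max\{v,0\}$. We choose $k$ tracks $Z=(z^1,\dots,z^k)$ and *labels* $c_i\in\{1,\dots,k\}$ to minimize
$$E(Z,c)=\sum_{j=1}^k m(z^j)+\sum_{i=1}^n h_i(z_i^{c_i}). \tag{2}$$
The optimum is denoted by $E^*$.

**Assumption.** All $a_i,w_i,\beta_i^\pm$ are integers of size $n^{O(1)}$, and we work on a RAM with $\Theta(\log n)$-bit words.

We may assume that $n\ge2$ and that the data lie in $X=\{0,\dots,U\}$, where $U$ is a power of two. Problem (1) is the case $\beta_i^+=0$, $\beta_i^-=1+U\sum_j w_j$. Tracks are output as lists of jumps, since a full table would have $kn$ entries.

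## 2 Our Algorithm

We give every data point a *price* and cut off its loss function at this price. The best single track for the truncated losses gives a lower bound on $E^*$ (Section 3). The distance of any solution from this bound is a sum of nonnegative terms.

The main step is to approximate this sum, up to a polylogarithmic factor, by a network with only $\tilde O(n)$ arcs. Here $\tilde O$ hides powers of $\log n$. The construction needs a modified version of the dynamic programming functions (Section 4) and a decomposition of the plane into dyadic rectangles (Section 5).

A minimum-cost circulation in this network yields both labels and new prices (Section 6). Either the labels are optimal, or the new prices close a $1/\mathrm{polylog}\,n$ fraction of the gap. Thus a crude approximation, repeated $O(\log^3 n)$ times, leads to the exact optimum.

## 3 The Setup: Labels and Prices

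Let $E(c)=\min_Z E(Z,c)$.

▶ **Lemma 1.** *Given $c$, we can compute $E(c)$ in $O(n\log n)$ time, together with optimal tracks whose values are among the $a_i$.*

**Proof.** Each label is treated separately, and an unused label gets a constant track. Between two consecutive positions with this label, the track moves up at the transition with the smallest $\beta_i^+$, or down at the one with the smallest $\beta_i^-$. These are found by range-minimum queries.

What remains is a convex problem for one track. Dynamic programming with a double-ended priority queue solves it in the stated time and uses only data values [14, Sections 4.2–4.3]. For increasing tracks, this is Rote's algorithm. ◀

From now on, tracks take values in $X$. Put
$$L=2\lceil\log_2 n\rceil(1+\log_2U),\qquad Q=4kLnU,$$
and multiply all weights and rates by $Q$. Then $E^*$ and all values $E(c)$ are multiples of $Q$. Let $C=U\max_i w_i$, so that $0\le h_i\le C$ on $X$.

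For integer prices $\alpha_i\in[0,C]$, define
$$\lambda=\max_z\Big(\sum_i(\alpha_i-h_i(z_i))_+-m(z)\Big),\qquad D(\alpha)=\sum_i\alpha_i-k\lambda .$$
This is the usual Lagrangian bound for facility location [5], with tracks as the facilities. Let $\varphi_i=\min\{h_i,\alpha_i\}$ be the truncated losses, and let
$$F=\min_z\Big(m(z)+\sum_i\varphi_i(z_i)\Big),\qquad R(z)=m(z)+\sum_i\varphi_i(z_i)-F\ \ge 0 .$$
We call $R(z)$ the *reduced cost* of $z$. Since $(\alpha_i-h_i)_+=\alpha_i-\varphi_i$, we have $\lambda=\sum_i\alpha_i-F$. Substitution gives
$$E(Z,c)-D(\alpha)=\sum_{j=1}^k R(z^j)+\sum_{i=1}^n P_i, \tag{3}$$
where
$$P_i=\big(h_i(z_i^{c_i})-\alpha_i\big)_++\sum_{j\ne c_i}\big(\alpha_i-h_i(z_i^j)\big)_+ .$$
In particular, $D(\alpha)\le E^*$.

For an integer *radius* $0\le r<C$, the *ball* $B_{i,r}=\{x\in X:h_i(x)\le r\}$ is an interval that contains $a_i$. We have
$$P_i=\sum_{r=\alpha_i}^{C-1}[z_i^{c_i}\notin B_{i,r}]+\sum_{r=0}^{\alpha_i-1}\#\{j\ne c_i: z_i^j\in B_{i,r}\}. \tag{4}$$

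Number the *outer* radii $\alpha_i,\alpha_i+1,\dots$ by $1,2,\dots$, and likewise the *inner* radii $\alpha_i-1,\alpha_i-2,\dots$. In both sums of (4), the terms are nonincreasing in this numbering.

We *keep* the radii whose number is a power of two. The radius with number $2^s$ represents the *group* of radii with numbers in $(2^{s-1},2^s]$, and its *multiplicity* $\gamma$ is the size of this group. The terms with numbers in $[2^s,2^{s+1})$ add up to at most $2\gamma$ times the kept term. Hence:

> $(\ast)$ $P_i$ is at most twice the sum of its kept terms, counted with their multiplicities.

There are $O(\log n)$ kept balls for each $i$.

## 4 Dynamic Programming for the Truncated Losses

For a function $f$ on $X$, write $f'(t)=f(t)-f(t-1)$. The numbers $t=1,\dots,U$ are the *levels*. A *breakpoint* is a point $x$ with $f'(x)\ne f'(x+1)$. Each $\varphi_i$ has at most five.

With $\beta_n^\pm=0$, the dynamic programming recursion is
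$$g_0=0,\qquad f_i=g_{i-1}+\varphi_i,\qquad g_i(v)=\min_{y\in X}\{f_i(y)+m_i(y,v)\}.$$
The slopes of $g_i$ lie in $[-\beta_i^-,\beta_i^+]$, and $g_n$ is the constant $F$.

Without convexity, a single step can move many breakpoints, and the next step can move them all again. We avoid this by carrying out such changes in advance.

▶ **Lemma 2.** *In $\tilde O(n)$ time we can compute integer functions $G_0,\dots,G_n$ on $X$, with values of size $n^{O(1)}$, such that:*

(a) *$G_0=0$ and $G_n=F$.*

(b) *$-\beta_i^-\le G_i'\le\beta_i^+$ for $1\le i\le n$.*

(c) *$\nu_i:=G_{i-1}+\varphi_i-G_i\ge0$.*

(d) *The functions $\nu_1,\dots,\nu_n$ have $O(n)$ breakpoints in total.*

*The functions $G_i$ are represented by listing the linear pieces of the $\nu_i$.*

**Proof.** We maintain a set of *knots*, initially $\{0,U\}$. The closed intervals between consecutive knots are *cells*. The invariant is that $g_i$ is concave on every cell.

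In step $i$, we first add the breakpoints of $\varphi_i$ as knots. Then $f_i$ is concave on every cell. A knot $y$ is *beaten* if $g_i(y)<f_i(y)$. We remove all beaten knots except $0$ and $U$. We claim that on each resulting cell $[x,y]$,
$$g_i(v)=\min\{f_i(v),\ g_i(x)+\beta_i^+(v-x),\ g_i(y)+\beta_i^-(y-v)\}. \tag{5}$$

The inequality "$\le$" follows from the triangle inequality for $m_i$. For the converse, concavity shows that the minimum defining $g_i(v)$ is attained at $v$ or at a knot. Such a knot is not beaten, again by the triangle inequality. It therefore lies at or beyond $x$ or $y$, and this proves (5).

Extend the three functions in (5) to real arguments by linear interpolation. Away from the removed knots, all three are locally concave. Near a removed knot, $f_i$ is not the smallest of them. So their minimum is concave, and the invariant is preserved.

*Lifetimes.* A cell *survives* step $i$ if it is not split and neither of its ends is beaten. All other cells that are present after the step are *new*. Each new cell can be charged to an inserted knot, a removed knot, or one of $0$ and $U$ in that step. Thus there are $O(n)$ new cells in total.

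Suppose that $[x,y]$ is new in step $b$ and survives exactly the steps $b+1,\dots,e$. For the initial cell, $b=0$. On this cell, define
$$G_i=g_e-(\varphi_{i+1}+\dots+\varphi_e)\qquad(b\le i\le e).$$
In the steps $b+1,\dots,e$, the function $\varphi_j$ is linear on the cell, and $g_j\le g_{j-1}+\varphi_j$ with equality at both ends. Hence $G_i$ is concave on the cell, and $G_i\le g_i$ with equality at both ends.

In particular, the definitions on adjacent cells agree. The first slope of $G_i$ on the cell is at most that of $g_i$, and its last slope is at least that of $g_i$. This gives (b). Part (a) follows because $g_0$ and $g_n$ are constant. The values of $G_i$ lie between $0$ and $\sum_j\alpha_j$.

On a cell that survives step $i$, we have $\nu_i=0$. A new cell is covered by cells whose last step was $i-1$. On it, $G_{i-1}=g_{i-1}$, and so $\nu_i=f_i-G_i\ge0$. This proves (c).

*Counting breakpoints.* Let $b\ge1$, and let $\sigma_j$ be the slope of $\varphi_{b+1}+\dots+\varphi_j$ on the cell, with $\sigma_b=0$. Applying (5) in the steps $b,\dots,e$ gives
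$$G_b(v)=\min\{f_b(v),\ g_b(x)+\theta(v-x),\ g_b(y)+\bar\theta(v-y)\}, \tag{6}$$
where
$$\theta=\min_{b\le j\le e}(\beta_j^+-\sigma_j),\qquad \bar\theta=\max_{b\le j\le e}(-\beta_j^--\sigma_j).$$
Each of the two lines lies above the concave function $G_b$ and touches it at one end of the cell. So $G_b$ arises from $f_b=G_{b-1}+\varphi_b$ by replacing an initial part and a final part of the cell by linear pieces.

On this cell, the breakpoints of $\nu_b$ are among those that the replacement erases and $O(1)$ others. As we pass from $G_0$ to $G_n$, every $\varphi_i$ and every new cell creates $O(1)$ breakpoints. So only $O(n)$ can be erased, which proves (d).

The running time is established in Appendix A. ◀

Define the nonnegative *crossing costs*
$$\mu_i^+(t)=\beta_i^+-G_i'(t),\qquad \mu_i^-(t)=\beta_i^-+G_i'(t).$$
A track pays $\mu_i^+(t)$ if $z_i<t\le z_{i+1}$, and it pays $\mu_i^-(t)$ if $z_{i+1}<t\le z_i$. Let $M(z)$ be its total payment, which equals $m(z)+\sum_{i<n}(G_i(z_i)-G_i(z_{i+1}))$. By telescoping,
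$$R(z)=\sum_{i=1}^n\nu_i(z_i)+M(z). \tag{7}$$

## 5 Representing the Reduced Cost

Formula (7) has about $nU$ terms. We replace them by $\tilde O(n)$ terms.

### 5.1 Marks and Slots

For an integer $v\ge1$, let $\lfloor v\rfloor_2$ be the largest power of two that is at most $v$, and let $\lfloor0\rfloor_2=0$. A level $t$ is a *mark* of position $i$ if one of the following holds:

- $t$ is a breakpoint of $\varphi_i$ or $\nu_i$;
- $\lfloor\nu_i(t-1)\rfloor_2\ne\lfloor\nu_i(t)\rfloor_2$;
- some kept ball of $i$ contains exactly one of $t-1$ and $t$.

By Lemma 2(d), there are $O(n\log n)$ marks in total. Cutting $X$ between $t-1$ and $t$ for each mark $t$ of $i$ gives the *slots* of $i$. On a slot, $\varphi_i-\nu_i$ is linear and $\lfloor\nu_i\rfloor_2$ is constant. Every kept ball is a union of slots.

For a track $z$, let $[l_i,u_i]$ be the slot that contains $z_i$. At level $t$, position $i$ is *high* if $t\le l_i$, *low* if $t>u_i$, and *free* otherwise.

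For an interval $J$ of levels, write $\mu_i^\pm(J)=\sum_{t\in J}\mu_i^\pm(t)$. Suppose that no position strictly between $p$ and $q$ has a mark in $J$. For such a position $i$, the difference
$$\mu_i^+(t)-\mu_{i-1}^+(t)=\beta_i^+-\beta_{i-1}^+-(\varphi_i-\nu_i)'(t)$$
is the same for all $t\in J$, and similarly for $\mu^-$. Hence one transition is cheapest for all these levels simultaneously:
$$\sum_{t\in J}\ \min_{p\le i<q}\mu_i^\pm(t)=\min_{p\le i<q}\mu_i^\pm(J). \tag{8}$$

### 5.2 Gates

Build balanced binary trees over the positions and over the levels, and identify their nodes with intervals. Let $T$ be an inner node of the first tree and $J$ any node of the second. The pair $(T,J)$ is *relevant* if $J$ is the root, or if some position in $T$ has a mark in the parent of $J$. There are $O(n\log^3n)$ relevant pairs.

For a relevant pair, let $s$ be the last position in the left child of $T$. For every power of two $d\le\mu_s^+(J)$, we create an *up-gate* $(T,J,d)$. Its *span* is the largest interval $[p^*,q^*]\subseteq T$ containing $s$ and $s+1$ such that

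- no position strictly between $p^*$ and $q^*$ has a mark in $J$, and
- $\mu_i^+(J)\ge d$ for $p^*\le i<q^*$.

A track *triggers* this gate if some position in $[p^*,s]$ is low at all levels of $J$, and some position in $[s+1,q^*]$ is high at all levels of $J$. *Down-gates* are defined in the same way, with $\mu^-$ in place of $\mu^+$ and with "low" and "high" exchanged.

There are $O(n\log^4n)$ gates, and they can be constructed in $\tilde O(n)$ time (Appendix A). Define
$$\widetilde R(z)=\sum_i\lfloor\nu_i(z_i)\rfloor_2+\sum_{\text{gates }(T,J,d)\text{ triggered by }z}\lfloor d/L\rfloor .$$
This quantity depends only on the slots that $z$ visits.

▶ **Lemma 3.** *Every track satisfies $\widetilde R(z)\le R(z)$.*

**Proof.** If $z$ triggers an up-gate $(T,J,d)$, it crosses every level of $J$ upwards within the span. By (8), it pays at least $d$ for these crossings.

For fixed $(T,J)$, the triggered up-gates have distinct powers of two $d$. Their sum is therefore at most twice what $z$ pays for upward crossings of levels in $J$ at transitions inside $T$. The same holds for down-gates.

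Each crossing belongs to at most $L/2$ pairs $(T,J)$. So the sum of $d$ over all triggered gates is at most $L\cdot M(z)$. Now use (7). ◀

A converse inequality holds after the track is adjusted within its slots.

▶ **Lemma 4.** *For every track $z$, there is a track $\hat z$ that visits the same slots and satisfies*
$$R(\hat z)\le2L\,\widetilde R(z)+2LnU.$$

**Proof.** *Step 1: the levels can be optimized independently.* For a set $S$ of positions, let
$$\psi_t(S)=\sum_{i\notin S,\ i+1\in S}\mu_i^+(t)+\sum_{i\in S,\ i+1\notin S}\mu_i^-(t),$$
where $i$ ranges over the transitions. Any track $y$ has $M(y)=\sum_t\psi_t(\{i:y_i\ge t\})$.

Let $\delta(S)$ be the same expression with $\beta_i^\pm$ in place of $\mu_i^\pm(t)$. It is a cut function, and hence submodular. Since $G_0'=G_n'=0$,
$$\psi_t(S)=\delta(S)+\sum_{i\in S}(\varphi_i-\nu_i)'(t).$$

Call $S$ *admissible* for $t$ if it contains all high positions and no low position, with respect to $z$. Let $\rho_i$ be the slope of $\varphi_i-\nu_i$ on $[l_i,u_i]$, or $0$ if this slot is a single point. On the sets that are admissible for $t$, the function $\psi_t$ differs only by a constant from
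$$\psi(S)=\delta(S)+\sum_{i\in S}\rho_i,$$
which does not depend on $t$.

Let $S_t$ be an inclusion-minimal admissible minimizer. For $t<t'$, the set $S_t\cup S_{t'}$ is admissible for $t$, and $S_t\cap S_{t'}$ is admissible for $t'$. By submodularity, the intersection is also a minimizer for $t'$. Thus $S_{t'}\subseteq S_t$.

Consequently, $\hat z_i=\#\{t:i\in S_t\}$ defines a track in the same slots as $z$, with $M(\hat z)=\sum_t\psi_t(S_t)$.

*Step 2: windows.* A pair $p<q$ is an *up-window* at level $t$ if $p$ is low, $q$ is high, and all positions between them are free. *Down-windows* are defined symmetrically. Different windows at one level contain disjoint sets of transitions.

There is an admissible set that changes sides once in each window, at the cheapest transition, and nowhere else. Hence
$$M(\hat z)\le\sum_t\ \sum_{\text{windows }(p,q)\text{ at level }t}\ \min_{p\le i<q}\mu_i^\pm(t), \tag{9}$$
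where the sign is the direction of the window.

The levels at which a fixed pair $(p,q)$ is an up-window form an interval. Partition it into maximal nodes $J$ of the level tree, and call each triple $(p,q,J)$ a *piece*. Do the same for down-windows. There are at most $nU$ pieces, because the pieces cover disjoint sets of pairs (transition, level).

A position that is free at level $t$ has no mark there. So (8) applies, and a piece contributes $v=\min_{p\le i<q}\mu_i^\pm(J)$ to (9).

*Step 3: each piece with $v>0$ has its own triggered gate.* Let $T$ be the lowest common ancestor of $p$ and $q$. We claim that $(T,J)$ is relevant.

If $J$ is not the root, then by maximality its parent contains two levels $t,t+1$ such that $(p,q)$ is a window of the given direction at exactly one of them. Some position $i\in[p,q]$ changes its status between these levels, so $t=l_i$ or $t=u_i$. Thus $t$ or $t+1$ is a mark of $i$, and the claim holds.

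The gate $(T,J,\lfloor v\rfloor_2)$ of this direction therefore exists. Its span contains $[p,q]$, and $z$ triggers it. Two pieces cannot use the same gate, since both would contain the transition between the children of $T$ at the levels of $J$.

Finally, $d=\lfloor v\rfloor_2$ satisfies $v\le2d\le2L(\lfloor d/L\rfloor+1)$. Also, $\nu_i(\hat z_i)\le2\lfloor\nu_i(z_i)\rfloor_2$. Summing these bounds and using (7) proves the lemma. ◀

## 6 Carrying out One Round

### 6.1 The Network

We describe $k$ tracks at once by counting them. For each mark $t$ of $i$, an integer variable $H(i,t)$ gives the number of tracks with $z^j_i<t$. Put $H(i,0)=0$ and $H(i,U+1)=k$. We require $H(i,t)$ to be increasing in $t$.

Given such an $H$, let $z_i^j$ be any point of the slot $[l,u]$ for which $H(i,l)<j\le H(i,u+1)$. A slot or a kept ball $[l,u]$ of position $i$ then contains
$$N=H(i,u+1)-H(i,l)$$
tracks.

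Consider an up-gate with $J=[t_1,t_2]$. Let $V^-$ consist of the marks $(p,t)$ with $p\in[p^*,s]$ and $t\le t_1$. Let $V^+$ consist of the marks $(q,t)$ with $q\in[s+1,q^*]$ and $t\ge t_2$. Track $j$ triggers the gate exactly when $\min_{V^+}H<j\le\max_{V^-}H$. So the number of triggering tracks is
$$\big(\max\nolimits_{V^-}H-\min\nolimits_{V^+}H\big)_+ .$$
Down-gates are symmetric. If $V^-$ or $V^+$ is empty, we omit the gate.

We minimize
$$\Phi(H)=\sum_{j=1}^k\widetilde R(z^j)+\sum_{\text{kept outer balls}}\gamma\,(1-N)_++\sum_{\text{kept inner balls}}\gamma\,(N-1)_+ . \tag{10}$$

The sets $V^\pm$ are orthogonal ranges of marks. In a two-dimensional range tree, each is a union of $O(\log^2n)$ canonical subsets. Give each canonical subset two auxiliary variables. One is constrained to be at least the corresponding variables of its two children, and the other to be at most these. At the leaves we use $H$ itself. Each gate gets two further variables, one above the canonical subsets of $V^-$ and one below those of $V^+$. These replace the maximum and the minimum. This does not change the optimum, and the exact maxima and minima are always feasible values.

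Constants are expressed through a reference variable with value $0$. Every term of the objective now has the form $\gamma_e(x_q-x_p-\kappa_e)_+$, and every constraint has the form $x_q-x_p\le\kappa_e$. There are $\tilde O(n)$ of each.

We turn the constraints into terms with a coefficient larger than $k$ times the sum of the original coefficients. Then no optimal integer solution violates a constraint. Each term becomes an arc $e=(p,q)$ with capacity $\gamma_e$ and cost $\kappa_e$. We use the following result.

> **Minimum-cost flow** ([2], derandomizing [3]). In a directed graph with $A$ arcs and polynomially bounded integer demands, capacities and costs, an exact minimum-cost flow can be computed deterministically in $A^{1+o(1)}$ time.

The flow can be taken to be integral [12]. Let $y$ be an integral minimum-cost circulation.

Let $x^*$ be the shortest-path distances in its residual graph, from an extra source joined to all nodes at cost $0$. They can be found with one more flow computation. Send one unit from the source to every node, with capacities too large to be binding. All arcs that carry flow lie on shortest paths, and a graph search along them gives the distances. Shift $x^*$ so that the reference variable is $0$.

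We have $x_q^*-x_p^*\le\kappa_e$ if $y_e<\gamma_e$, and $x_q^*-x_p^*\ge\kappa_e$ if $y_e>0$. Thus the objective at $x^*$ equals $\sum_ey_e(x_q^*-x_p^*-\kappa_e)$. Call this value $\Gamma$. Since $y$ is a circulation,
$$\sum_{e=(p,q)}y_e(x_q-x_p-\kappa_e)=\Gamma\qquad\text{for every }x. \tag{11}$$
The left side never exceeds the objective at $x$, so $x^*$ is optimal. It gives a minimizer $H$ of (10), with $\Phi(H)=\Gamma$.

### 6.2 Reading off the Labels

For each $i$, take the smallest kept ball $[l,u]$ with $N\ge1$ and set $c_i=H(i,u+1)$. This is the number of a track in that ball. If there is no such ball, set $c_i=1$.

▶ **Lemma 5.** $E(c)-D(\alpha)\le2L\Gamma+Q/2$.

**Proof.** Apply Lemma 4 to each of the $k$ tracks described by $H$. The algorithm need not construct these tracks. The adjusted tracks $\hat Z$ visit the same kept balls as before.

Track $c_i$ lies in every nonempty kept ball of $i$. So the kept terms of (4) are $(1-N)_+$ for the outer balls and $(N-1)_+$ for the inner balls. By (3), $(\ast)$ and Lemma 4,
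$$E(\hat Z,c)-D(\alpha)\le2L\,\Phi(H)+2kLnU=2L\Gamma+Q/2 .\qquad◀$$

### 6.3 Reading off the New Prices

Let $\mathcal B_i$ be the set of arcs that belong to the kept balls of $i$. For $e\in\mathcal B_i$, let $r_e$ be the radius of the ball. Put $\epsilon_e=1$ for an outer ball and $\epsilon_e=-1$ for an inner ball. The new prices are
$$\bar\alpha_i=\alpha_i+\sum_{e\in\mathcal B_i}\epsilon_ey_e. \tag{12}$$

▶ **Lemma 6.** *The new prices are integers in $[0,C]$, and $D(\bar\alpha)\ge D(\alpha)+\Gamma$.*

**Proof.** Start with the set of radii $\{0,\dots,\alpha_i-1\}$. For each outer $e\in\mathcal B_i$, add $y_e$ radii from its group. For each inner $e$, remove $y_e$ radii from its group. This is possible because $0\le y_e\le\gamma_e$. The result is a subset of $\{0,\dots,C-1\}$ of size $\bar\alpha_i$, which proves the first claim.

For an integer $v\ge0$, at least $(\bar\alpha_i-v)_+$ members of this set are $\ge v$. Radii added for $e$ are at most $r_e$, and radii removed for $e$ are at least $r_e$. Therefore
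$$(\bar\alpha_i-v)_+\le(\alpha_i-v)_++\sum_{e\in\mathcal B_i}\epsilon_ey_e[v\le r_e]. \tag{13}$$

Let $z$ be any track. Apply (11) to the counts of $k$ copies of $z$, with exact maxima and minima for the auxiliary variables. The constraint arcs contribute at most $0$. The slots and gates contribute at most $k\widetilde R(z)$, which is at most $kR(z)$ by Lemma 3. Thus
$$\Gamma\le kR(z)+\sum_i\sum_{e\in\mathcal B_i}\epsilon_ey_e\big(1-k[h_i(z_i)\le r_e]\big).$$
Together with (12) and (13), this gives
$$\begin{aligned}
\sum_i\bar\alpha_i-k\Big(\sum_i(\bar\alpha_i-h_i(z_i))_+-m(z)\Big)
&\ge D(\alpha)+kR(z)+\sum_i\sum_{e\in\mathcal B_i}\epsilon_ey_e\big(1-k[h_i(z_i)\le r_e]\big)\\
&\ge D(\alpha)+\Gamma .
\end{aligned}$$
The minimum of the left side over all tracks is $D(\bar\alpha)$. ◀

## 7 The Regression Algorithm

**Algorithm 1:** Weighted $L_1$ regression with $k$ tracks.

```
multiply all weights and rates by Q;
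α := (0, ..., 0);
loop
    compute G_0, ..., G_n and D(α);              // Lemma 2
    build the marks, the gates and the network;  // Sections 5 and 6.1
    compute a minimum-cost circulation y and the counts H;
    read off the labels c and compute E(c);      // Section 6.2, Lemma 1
    if E(c) − D(α) < Q then
        return c and its optimal tracks;
    replace α by the new prices (12);
```

The returned solution is optimal, because $D(\alpha)\le E^*\le E(c)$ and both $E^*$ and $E(c)$ are multiples of $Q$. The final prices form a certificate of optimality. By Lemma 2, it can be checked in $\tilde O(n)$ time without any flow computation.

## 8 Runtime Analysis

Let $\Delta=E^*-D(\alpha)\ge0$. Initially, $D(\alpha)=0$ and $\Delta\le nC$. In a round that does not stop, $E(c)-D(\alpha)\ge\max\{Q,\Delta\}$. Lemma 5 then gives
$$\Gamma\ge\frac{E(c)-D(\alpha)}{4L}\ge\frac{\max\{Q,\Delta\}}{4L}.$$
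By Lemma 6, $\Delta$ decreases by at least this amount. So it decreases by at least $1$, and also by at least a $1/(4L)$ fraction. The algorithm therefore stops after $O(L\log(nC))=O(\log^3n)$ rounds.

Each round consists of $\tilde O(n)$ elementary operations and two flow computations on $\tilde O(n)$ arcs. All numbers are polynomially bounded.

▶ **Theorem 7.** *Suppose that the data, weights and rates are integers of size $n^{O(1)}$. For every $k\le n$, Algorithm 1 finds optimal labels and tracks for (2) in deterministic $n^{1+o(1)}$ time, where the bound does not depend on $k$ and the tracks are given as lists of jumps. In particular, it solves weighted isotonic $L_1$ regression with $k$ tracks, problem (1), within this time.*

## 9 Facility Reallocation

In the *facility reallocation problem* [7, 13], $k$ facilities start at given points $x_1,\dots,x_k$ on a line. In each of several stages, the facilities may move, and then every agent of that stage connects to the nearest facility. All agent locations are known in advance. We minimize the total distance moved plus the total connection distance. Let $N$ be the number of agent locations, summed over all stages.

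▶ **Corollary 8.** *If all coordinates are integers of size $(N+k)^{O(1)}$, an optimal list of moves can be computed deterministically in $(N+k)^{1+o(1)}$ time.*

**Proof.** Multiply all coordinates by $\Lambda=2k^2+1$, and shift the $j$-th starting point by $j$. The starting points are now distinct. Let $B$ be an integer exceeding the cost of never moving.

List the starting points as a stage $0$, with weight $B$. Then list the agent locations stage by stage, with weight $1$. Use rates $B$ within a stage and rates $1$ between stages.

In an optimal integer solution of (2), the tracks are constant within each stage. Each starting point is hit exactly, and so it has a track of its own. Theorem 7 therefore gives an optimal assignment of agents to facilities for the shifted instance.

For any fixed assignment, the optimal cost in the original instance is an integer, by Lemma 1. The optimal cost in the shifted instance differs from $\Lambda$ times this integer by at most $1+\dots+k\le k^2$. Since $\Lambda>2k^2$, our assignment is also optimal for the original instance. Lemma 1, applied to the original coordinates, yields the moves. ◀

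## 10 Other Error Measures

Apart from Lemma 1, we used only the following properties of the losses:

- $h_i$ takes integer values of size $n^{O(1)}$ on $X$, with minimum $0$;
- its sublevel sets are intervals;
- it has $O(1)$ explicitly given breakpoints.

For convex losses of this kind, the algorithm of [14] still computes $E(c)$ and the tracks. Hence Theorem 7 holds for them, with tracks taking values in $X$. This covers quantile losses with polynomially bounded integer slopes.

For nonconvex losses of this kind, such as $\min\{w_i|x-a_i|,b_i\}$, we compute $E(c)$ by applying Lemma 2 to each label separately, with $h_i$ in place of $\varphi_i$. We then obtain the optimal labels and the optimal value for tracks in $X$, again in $n^{1+o(1)}$ time.

The squared error is not covered, because (8) relies on piecewise linearity. We also leave open whether there is an almost-linear algorithm for arbitrary real data, or for the bounded-difference constraints $|z_{i+1}-z_i|\le d$ mentioned in [16, Section 12].

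## 11 Other Algorithms

**One track.** Weighted isotonic $L_1$ regression takes $O(n\log n)$ time with the algorithms of Rote [16] and their predecessors, which are reviewed there. Kolmogorov, Pock and Rolínek [14] allow movement costs and achieve $O(n\log\log n)$ time. The recursion in Section 4, and the representation of functions by slope differences, come from this line of work. Lim [15] treats nonconvex losses on a grid, by dynamic programming with pruning.

**Several tracks.** The closest earlier work concerns facility reallocation. De Keijzer and Wojtczak [13] gave a dynamic program that is exponential in $k$. Fotakis et al. [7] obtained polynomial time by showing that a linear program can be rounded without loss. Their program has a variable for every facility, stage and pair of candidate locations, and there can be $N+k$ candidate locations. Their rounding reads the $j$-th facility off cumulative counts, as we do in Section 6.1. Our contribution is the almost-linear running time. We know of no published subquadratic exact algorithm for (1) or for facility reallocation, even for $k=2$.

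If one counts the changed entries instead of measuring the changes, (1) becomes the problem of the largest union of $k$ increasing subsequences. This belongs to the theory of Greene and Kleitman [9], for which Frank [8] gave a minimum-cost flow algorithm. For the unweighted $k$-median problem on a line, Chi and Lian [4] achieve $O(n\log n)$ time, even for real data.

**Techniques.** Variables for threshold events are standard in labeling problems [11]. The nested minimizers in Step 1 of Lemma 4 are a standard feature of parametric minimum cuts [10]. Stout [17] uses range-searching structures to sparsify order constraints. Reaching high accuracy through crude solutions of residual problems is known as iterative refinement [1]. The new ingredients are the functions $G_i$ and the gates, which give the residual problem an approximation of almost-linear size.

### 11.1 Comparison

For one track, Rote's algorithm is faster and far simpler, and it accepts real data. Algorithm 1 has large polylogarithmic factors and depends on the almost-linear flow algorithm, so we make no claim about practical speed. Its advantage is the dependence on the parameters. A direct network with a variable for each position and each data value has quadratic size, whereas our networks have size $\tilde O(n)$ for every $k$.

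## A Data Structures

### A.1 Two Tools

*Functions.* We store a piecewise linear function in a balanced tree of its breakpoints and slope differences. Each subtree records the sum of its slope differences, and the sum of their products with the breakpoint locations. We can then evaluate the function, and insert or erase a breakpoint, in $O(\log n)$ time. Path copying [6] keeps all earlier versions available.

*Column queries.* Consider a matrix with rows $i\le n$ and columns $t\le U$. Suppose that the first row and the differences of consecutive rows are step functions, with $O(n)$ steps in total. Sweep over the columns, and keep the current column in a persistent segment tree. Each step adds a constant to a suffix of the column. After $\tilde O(n)$ preprocessing, we can find the minimum or maximum of any contiguous part of any column in $O(\log n)$ time.

### A.2 The Running Time in Lemma 2

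We prepare column queries for the two matrices
$$\beta_i^+-\sum_{j\le i}\varphi_j'(t)\qquad\text{and}\qquad-\beta_i^--\sum_{j\le i}\varphi_j'(t).$$
For a cell $[x,y]$ and any part of its lifetime, column $x+1$ yields the slopes $\theta$ and $\bar\theta$ of (6), after adding a known offset.

The first pass determines the cells and their lifetimes. On a cell created in step $b$, we store $g_b$ plus all later losses, and we postpone the minimizations (5). The stored values at the knots are always correct. A cell can be *updated* at any time by applying (6) for the steps that it has survived so far. We do this by scanning breakpoints inwards from both ends. All but $O(1)$ of the scanned breakpoints are erased.

When a cell is created, we also set an *alarm* for the first step $j$ at which its initial chord slope plus $\sigma_j$ leaves $[-\beta_j^-,\beta_j^+]$. This step is found by binary search with column queries. The alarm is cancelled if the cell ends earlier.

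Step $i$ proceeds as follows.

1. Update the cells that are about to be split, insert the new knots, and add $\varphi_i$. The values of $f_i$ at all knots are now known.
2. Look for adjacent knots whose chord slope is outside $[-\beta_i^-,\beta_i^+]$. Initially, this can occur only in a split cell or in a cell whose alarm is due. If the slope is too large, delete the right knot. If it is too small, delete the left knot. Test the newly adjacent pair, and continue until no violation is left.
3. If $0$ or $U$ was deleted, restore it, obtaining its $g_i$-value from the nearest remaining knot. Update all cells that have ended, and apply (5) to the new cells.

Every knot deleted in item 2 is beaten. The remaining knots do not beat each other. By the triangle inequality, a knot that is beaten by a deleted knot is also beaten by a remaining one. So exactly the beaten knots are deleted.

There are $O(n)$ cells. Each is created once and updated $O(1)$ times, and each such operation creates $O(1)$ breakpoints. Hence the pass takes $\tilde O(n)$ time.

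In the second pass, all lifetimes are known. We obtain $G_i$ from $G_{i-1}+\varphi_i$ by applying (6) to each new cell, and we record the changes as $\nu_i$. This also takes $\tilde O(n)$ time.

### A.3 Constructing the Gates

The marks are read off the linear pieces of $\varphi_i$ and $\nu_i$ and the ends of the kept balls. The relevant pairs are listed by following the ancestors of each mark in both trees and removing duplicates.

For $J=[t_1,t_2]$, the value $\mu_s^\pm(J)$ is obtained from $G_s(t_2)-G_s(t_1-1)$. By Lemma 2(d), the matrices $\mu_i^\pm(t)$ support column queries. Within an interval of positions around $s$ and $s+1$ whose interior has no mark in $J$, every transition $i$ satisfies
$$\mu_i^\pm(J)=\mu_s^\pm(J)+|J|\cdot\big(\mu_i^\pm(t_1)-\mu_s^\pm(t_1)\big).$$
Thus both conditions on a span can be tested by one range-emptiness query on the marks and one column query. Binary search finds the two ends of each span in polylogarithmic time.
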